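# On the longest cycles of real-time schedules under structural constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grolleau, Goossens and Cucu-Grosjean proved that a feasible schedule built by a deterministic and memoryless scheduler repeats within $\prod_i(b_i+1)$ hyperperiods, where $b_i=\max(0,O_i+D_i-T_i)$. This paper shows how far that bound can be improved, in discrete time and with exact durations. For any prescribed list of non-zero $b_i$, EDF and Deadline Monotonic attain it exactly on a system with one lock and one processor per task. If these $b_i$ are at least 2, then mutual exclusions and self-suspensions on enough processors can force $\prod_i(b_i-1)$ hyperperiods on *every* feasible schedule. With only self-suspensions and plain precedences, the worst case over all platforms for the shortest cycle is exactly the largest coefficient of $\prod_i(1+z+\dots+z^{b_i})$. Finally, for self-suspending tasks on one processor, a single precedence with a delay can force $\binom{N}{N/2}$ hyperperiods while the product is $O(N)$, and makes feasibility EXPSPACE-complete.

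## 1 Introduction

### 1.1 Simulation intervals and cycles

The cycle of a schedule matters for two reasons. A simulator has to run until the scheduler under study repeats itself. An offline method has to store a table containing a whole cycle, but may choose the schedule with the shortest one.

Grolleau, Goossens and Cucu-Grosjean [1, 2] propose one bound for both purposes. Call $b_i=\max(0,O_i+D_i-T_i)$ the *spill* of a task with offset $O_i$, relative deadline $D_i$ and period $T_i$, and let $H$ be the hyperperiod. They prove that a feasible schedule of a deterministic and memoryless scheduler reaches a cycle by time $\Pi(b)H$, where
$$\Pi(b)=\prod_i(b_i+1).$$
Their longest example uses an ad hoc scheduler, and they suggest that specific algorithms may admit better bounds. We ask three questions. Do the popular schedulers repeat sooner? Does the best schedule repeat sooner? Does a table of this length exist under all the structural constraints allowed in [1]?

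### 1.2 Task systems and scheduling algorithms

All parameters are integers, and *slot* $t$ is $[t,t+1)$. Job $k\ge0$ of $\tau_i$ has the window $[O_i+kT_i,\,O_i+kT_i+D_i)$. Every job of $\tau_i$ is the same sequence of $L_i$ unit *steps*. Each is an execution step or a suspension step, and the first and last are execution steps.

A *feasible schedule* on $m$ identical processors gives each step a slot in the window of its job. The steps of a task, taken job after job, receive increasing slots. No slot holds more than $m$ execution steps. The schedule must also meet the structural constraints of the system, which are of two kinds.

- A *precedence with delay* $\delta\ge0$ joins two tasks of equal period. Job $k$ of the target starts at least $\delta$ time units after job $k$ of the source ends. The precedence is *plain* if $\delta=0$.
- An *exclusion* joins two sub-jobs, that is, two ranges of consecutive steps. The *span* of a sub-job runs from the slot of its first step to the slot of its last. The spans of the two sub-jobs never meet, in any jobs of the two tasks.

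Both kinds are offset-independent in the sense of [1]. Tasks subject to neither kind are *independent*, although they may self-suspend.

**Definition 1 (Cycle).** A schedule has a cycle of $K$ hyperperiods if $K\ge1$ is minimal such that, from some time on, the same tasks execute in slots $t$ and $t+KH$.

A scheduler is *deterministic and memoryless* if its decision is a function of the remaining work and the local clocks of the tasks. We say that a system *has spills* $b_1,\dots,b_n$ if these are its non-zero spills. Its other tasks contribute a factor 1 to $\Pi(b)$.

### 1.3 Existing results on one processor

Leung and Merrill [3] gave the interval $[0,O^{\max}+2H)$ for independent tasks with constrained deadlines and no suspension. Choquet-Geniet and Grolleau [4] obtained a cycle of one hyperperiod for pseudo-work-conserving schedulers, also with precedences and shared resources. Goossens and Masson [5] gave a simulation interval that accounts for preemption delays. With self-suspensions, feasibility is strongly NP-hard [6].

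### 1.4 Existing results on several processors

For independent tasks without suspension, there are specific intervals for fixed priorities [7] and, with constrained deadlines, for global EDF [8]. In both cases the cycle lasts one hyperperiod.

The closest work is that of Lagha, Béchennec, Faucou and Roux [9]. They characterize and compute a sharper version of the product bound for a given system, and measure the pessimism of the product experimentally. We know of no earlier result showing that the product is needed by a popular scheduler, or by all schedulers.

Some of our tools come from elsewhere. Domination between states is used to prune schedulability searches in [10]. Encoding a computation in a periodically repeated formula is due to Orlin [11], and underlies the recent hardness proof for pinwheel scheduling [12]. Long-range references are known to raise periodic satisfiability to EXPSPACE [13].

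**This research.** Let $W(b)$ be the largest coefficient of $\prod_i(1+z+\dots+z^{b_i})$. We obtain the following worst-case cycles for systems with spills $b_1,\dots,b_n$.

| Constraints | Schedule | Processors | Cycle, in hyperperiods |
|---|---|---|---|
| one lock | EDF or Deadline Monotonic | $3n+1$ | exactly $\Pi(b)$ (Theorem 1) |
| exclusions and suspensions, all $b_i\ge2$ | the best one | $\sum_i b_i$ | at least $\prod_i(b_i-1)$ (Theorem 2) |
| suspensions and plain precedences | the best one | any $m\ge n$ | exactly $W(b)$ (Theorems 3 and 4) |

Theorems 3 and 4 also give the exact worst case when precedences have delays. In that setting the product no longer bounds the shortest table. For self-suspending tasks on one processor, one delay shorter than $H$ can make every cycle exponential in $\Pi(b)$ (Theorem 5), and makes feasibility EXPSPACE-complete (Theorem 6).

### 1.5 Organization of the paper

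Section 2 presents three tasks that no schedule can repeat every hyperperiod. Section 3 proves the general results. Section 4 compares the bounds and states their limits.

## 2 Motivational example

The following shorthand is used throughout.

**Definition 2 (Plan).** The task with *plan* $(t_1<\dots<t_r)$ and *slack* $c$ has offset $t_1$, and its first job has absolute deadline $t_r+1+c$. It has $r$ execution steps, with $t_{j+1}-t_j-1$ suspension steps between the $j$-th and the next.

If the period is $T$, job $k$ thus executes in slots $kT+t_j+g_j$, where the *lags* satisfy $0\le g_1\le\dots\le g_r\le c$.

Consider three independent tasks on one processor, with period 11 and slack 1. Their plans are $(1,6,8)$ for $\tau_1$, $(4,6,11)$ for $\tau_2$ and $(9,14)$ for $\tau_3$. The second execution steps of $\tau_1$ and $\tau_2$ share slots 6 and 7, so exactly one of them is late.

- If $\tau_2$ is late, it takes slot 12, and the next job of $\tau_1$ is late.
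- If $\tau_1$ is late, it takes slot 9. Then $\tau_3$ takes slots 10 and 15, and the next job of $\tau_2$ is late.

The two cases alternate, so every cycle is even. A cycle of two hyperperiods exists: repeat the following slots every 22 time units.

| Task | First job | Second job |
|---|---|---|
| $\tau_1$ | 2, 7, 9 | 12, 17, 19 |
| $\tau_2$ | 4, 6, 11 | 16, 18, 23 |
| $\tau_3$ | 10, 15 | 20, 25 |

The numbers of pending steps of $(\tau_2,\tau_3)$ are $(1,5)$ at time 11 and $(2,4)$ at time 22. Neither vector is below the other. Section 3.4 shows that, without exclusions, such incomparable vectors are the only cause of unavoidable long cycles.

## 3 General periodicity results

### 3.1 EDF and Deadline Monotonic attain the product

In this subsection every task has its own processor, no task self-suspends, and all critical sections use one lock. A job executes unless it is waiting for the lock. Simultaneous requests are settled by priority.

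All tasks have offset 0 and period $H$, and steps are numbered from 0. Job $k$ has *lag* $g$ at step $u$ if it executes that step in slot $kH+u+g$. Only waiting for the lock changes the lag.

**Lemma 1.** Let $A$ and $B$ be jobs released together, with current lags $g_A,g_B<\Lambda$. Assume that no other critical section interferes.

1. *Operation* $\mathrm{wait}(A,B)$ *at* $t$. Steps $t-\Lambda,\dots,t-1$ of $B$ form a critical section, and so does step $t$ of $A$. Then $g_A$ becomes $\max(g_A,g_B)$.
2. *Operation* $\mathrm{tie}(A,B,c)$ *at* $t$. Steps $t,\dots,t+c-1$ of $B$ form a critical section, and so does step $t$ of $A$. Suppose that $B$ has the higher priority and $g_B\ge g_A$. Then $g_A$ increases by $c$ if $g_A=g_B$, and is unchanged otherwise.

Neither operation changes $g_B$.

*Proof.* Measure time from the release. In the first operation $B$ takes the lock at $t-\Lambda+g_B<t$ and frees it at $t+g_B$, while $A$ requests it at $t+g_A$. In the second, if $g_A=g_B$ then $B$ wins and holds the lock for $c$ slots. Otherwise $A$ frees it at $t+g_A+1\le t+g_B$. ∎

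**Theorem 1.** For all positive integers $b_1,\dots,b_n$ there is a synchronous system with spills $b$, one lock, $3n+1$ tasks and a common period $H=O(n\max_i b_i)$, with the following property. On $3n+1$ processors, EDF and Deadline Monotonic meet all deadlines, and their cycle is exactly $\Pi(b)$ hyperperiods.

*Proof.* Let $\Lambda=\max_i b_i+2$ and $H=3\Lambda(6n+1)$. The tasks are as follows, for $1\le i\le n$.

| Task | Execution time | Relative deadline |
|---|---|---|
| $E$ | $H-\Lambda$ | $H-1$ |
| $F_i$, $G_i$ | $H-\Lambda$ | $H$ |
| $\tau_i$ | $H-1$ | $H+b_i$ |

Among jobs released together, both schedulers rank the three rows in this order. For $i=1,\dots,n$ in turn, we list six operations:
$$\mathrm{tie}(F_i,E,b_i+1),\quad \mathrm{wait}(E,\tau_i),\quad \mathrm{tie}(G_i,E,b_i+1),$$
$$\mathrm{wait}(F_i,\tau_i),\quad \mathrm{tie}(\tau_i,F_i,1),\quad \mathrm{wait}(\tau_i,G_i).$$
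The $j$-th operation of the whole list is placed at $t=3\Lambda j$. All lags will stay below $\Lambda$. The operation at $t$ therefore uses the lock only within $[t-\Lambda,t+2\Lambda)$, and different operations do not interfere.

Suppose that a hyperperiod begins with $x_i\in[0,b_i]$ steps of the previous job of $\tau_i$ pending, and nothing else. These steps need no lock. The new job of $\tau_i$ starts with lag $x_i$, and the other jobs start with lag 0. Let $z_i=1$ if $x_1=\dots=x_i=0$ and $z_i=0$ otherwise, with $z_0=1$.

By induction, $E$ enters group $i$ with lag $\max(0,x_1,\dots,x_{i-1})$. By Lemma 1, the six operations act as follows.

1. $F_i$ gets lag $(b_i+1)z_{i-1}$.
2. $E$ gets lag $\max(x_1,\dots,x_i)$.
3. $G_i$ gets lag $(b_i+1)z_i$.
4. $F_i$ gets lag $x_i$ if $z_{i-1}=0$, and keeps lag $b_i+1>x_i$ otherwise.
5. $\tau_i$ gets lag $x_i+1-z_{i-1}$.
6. $\tau_i$ gets lag $g_i=\max\big(x_i+1-z_{i-1},\,(b_i+1)z_i\big)\le b_i+1$.

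All deadlines are met, and $\tau_i$ carries $\max(0,g_i-1)$ steps into the next hyperperiod. This number is $b_i$ if $z_i=1$. It is $x_i-1$ if $x_i$ is the first non-zero coordinate, and $x_i$ otherwise.

Hence $x$, read as a mixed-radix number, decreases by one modulo $\Pi(b)$ in each hyperperiod. It starts at 0 and first returns there at time $\Pi(b)H$. Any cycle must restore $x$, because backlogs are bounded, so no cycle is shorter. ∎

### 3.2 Formulas as task systems

To constrain every scheduler, we make each period choose a satisfying assignment of a formula. *Frame* $k$ is the interval $[kT,(k+1)T)$. The constants $\top$ and $\bot$ count as literals.

**Lemma 2.** Let $\Phi$ be a CNF formula, let $\lambda_0,\lambda_1,\dots$ be a finite list of literals, and let $m,M\ge1$. In time polynomial in $m$, $M$ and the sizes of $\Phi$ and the list, one can construct integers $A,T$ of polynomial magnitude and a set of independent tasks of period $T$. Their first windows, and the slots $A+j$ for all $\lambda_j$, lie in $[M,T-M)$. On $m$ processors:

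(a) Every feasible schedule of a system containing these tasks defines a satisfying assignment $\alpha_k$ for each frame $k$. It depends only on which tasks execute in the slots of that frame. Another task can execute in slot $kT+A+j$ only if $\alpha_k$ makes $\lambda_j$ true.

(b) For any satisfying assignments $\alpha_0,\alpha_1,\dots$, these tasks can be scheduled so that a processor is free in slot $kT+A+j$ whenever $\alpha_k$ makes $\lambda_j$ true.

*Proof.* Treat $\top$ as a variable with a unit clause, and $\bot$ as its negation. Append to the list the literals of each clause, clause by clause. Let $R$ be the new length and $\nu$ the number of variables. Put $A=M+(2\nu+1)R$ and $T=A+R+M$, and label slot $A+j$ with $\lambda_j$. There are three kinds of tasks.

- There are $m-1$ tasks with plan $(M,M+1,\dots,T-M-1)$ and slack 0. They leave one processor in $[M,T-M)$.
- For variable $v\in\{0,\dots,\nu-1\}$, let $a_v=M+2Rv$. Each of its two literals has a task of slack $R$. Its plan is $a_v,\dots,a_v+R-1$, followed by $t-R$ for each slot $t$ labelled with that literal.
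- Each clause has a task of one step, whose window consists of the slots appended for that clause.

(a) The first $R$ steps of the two tasks of $v$ lie in $[a_v,a_v+2R)$, so together they fill this interval. Declare false the literal whose task takes its last slot. That task has lag $R$ from then on, so it occupies every slot labelled with its literal. Each clause task finds a slot, so each clause has a true literal.

(b) Give lag 0 to the tasks of true literals and lag $R$ to those of false literals. After their first $R$ steps, the former use distinct slots of $[A-R,A)$, and the latter use their labelled slots. Each clause task takes the slot of a true literal in its window. ∎

We say that $\lambda_j$ is *displayed* in slot $A+j$. The tasks of the lemma have spill 0. They leave all processors free in the *margins*, which are the first and last $M$ slots of each frame.

As usual, $\Phi$ may use auxiliary variables. It can therefore express any polynomial-time condition in polynomial size.

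### 3.3 With exclusions, no scheduler does much better

**Theorem 2.** Let $b_1,\dots,b_n\ge2$. There is a system with spills $b$, equal periods, self-suspensions and exclusions, which is feasible on $m=\sum_ib_i$ processors, and in which the cycle of every feasible schedule is a multiple of $\prod_i(b_i-1)$. The hyperperiod and the number of tasks are polynomial in $m$. The critical sections of a task may overlap.

*Proof.* Take variables $x_{ij}$ and $y_{ij}$ for $1\le j<b_i$. The formula $\Phi$ says that, for each $i$, exactly one $x_{ij}$ and exactly one $y_{ij}$ are true. Their indices form vectors $x,y\in\prod_i[1,b_i-1]$. It also says that $y$ is the cyclic lexicographic successor of $x$.

Apply Lemma 2 with $M>\max_i b_i$. Display $(\top,\top,x_{ij})$ from a slot $\rho_{ij}$, and $(y_{ij},\top,\top)$ from a slot $w_{ij}$. Add the following tasks, all of period $T$.

- Task $\tau_i$ has offset $T-b_i$, relative deadline $2b_i$, and $b_i$ execution steps, numbered $b_i,\dots,1$ in order of execution. Let $Z_{ij}$ be its sub-job made of steps $j+1$ and $j$.
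- Two tasks have plans $(0)$ and $(T-1)$, and slack 0. Each excludes every single step of every $\tau_i$.
- *Reader* $(i,j)$ has plan $(0,\rho_{ij})$ and slack 2. Its first step excludes $Z_{ij}$.
- *Writer* $(i,j)$ has plan $(w_{ij},T-3)$ and slack 2. Its last step excludes $Z_{ij}$.

Task $\tau_i$ has spill $b_i$, and all other spills are 0.

Consider a feasible schedule and a time $\theta=kT$ with $k\ge1$. Task $\tau_i$ cannot execute in slots $\theta-1$ and $\theta$. Its window has $b_i-1$ slots on each side of them, so the number $j$ of its steps pending at $\theta$ lies in $[1,b_i-1]$. The span of $Z_{ij}$ then covers slots $\theta-2,\dots,\theta+1$.

Reader $(i,j)$ must therefore have lag 2, so $x_{ij}$ is true in frame $k$. Writer $(i,j)$ must have had lag 0, so $y_{ij}$ is true in frame $k-1$. Thus $x^{(k)}=y^{(k-1)}$. The vectors $x^{(k)}$ run cyclically through all $\prod_i(b_i-1)$ values, and this number divides the cycle.

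For feasibility, take such a sequence of assignments and use Lemma 2(b). Around $\theta=kT$, let $j=x^{(k)}_i$. Run steps $b_i,\dots,j+1$ of $\tau_i$ consecutively up to slot $\theta-2$, and the others consecutively from slot $\theta+1$. Then $Z_{ij}$ spans exactly $\theta-2,\dots,\theta+1$, and no other $Z_{ij'}$ meets slot $\theta-1$ or $\theta$.

Give a reader lag 2 if its variable is true, and lag 0 otherwise. Give a writer lag 0 if its variable is true, and lag 2 otherwise. All exclusions hold, and these tasks use only displayed slots with true literals. A margin slot needs at most $\max\big(2n,\,1+\sum_i(b_i-2)\big)\le m$ processors. ∎

### 3.4 Without exclusions, the exact answer is a Sperner number

We use the theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [14]. In the integer box $\prod_i[0,c_i]$, ordered coordinatewise, the largest antichain has size $W(c)$. It is attained by the *middle layer*, the set of vectors of sum $\lfloor\frac12\sum_ic_i\rfloor$. In particular, $W$ is non-decreasing in each $c_i$.

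**Definition 3 (Boundary vector).** Let $\theta\ge O^{\max}+D^{\max}+\delta^{\max}$ be a multiple of $H$, where $\delta^{\max}$ is the largest delay, or 0 if there is none. A job of $\tau_i$ released at $a$ is *exposed* at $\theta$ if $\tau_i$ is the source of a precedence with delay $\delta>0$ and $a<\theta<a+D_i+\delta$. The *boundary vector* of a feasible schedule at $\theta$ lists:

- for each task, the number of its steps that are released before $\theta$ and have a slot at least $\theta$;
- for each exposed job, its response time minus its number of steps.

The last release of $\tau_i$ before $\theta$ is at $\theta-T_i+(O_i\bmod T_i)$. A coordinate of the first kind is therefore at most the *reduced spill*
$$\beta_i=\max\big(0,(O_i\bmod T_i)+D_i-T_i\big)\le b_i.$$
A coordinate of the second kind lies between 0 and the slack $D_i-L_i$. The exposed jobs are the same at every such $\theta$, up to translation. Let $s_1,\dots,s_q$ be their slacks. All boundary vectors then lie in the box with sides $(\beta,s)$.

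Fix a feasible schedule $\sigma$, and let $V_k$ be its boundary vector at $kH$. For indices large enough for Definition 3, write $k\to k'$ if $V_{k+1}\le V_{k'}$.

**Lemma 3.** Suppose that the system has no exclusions, and that $k_0\to k_1\to\dots\to k_{K-1}\to k_0$. Then some feasible schedule repeats every $KH$ time units from time $\max_i b_i$.

*Proof.* Extend every task to all job indices in $\mathbb Z$. For $r\in\mathbb Z$, translate $\sigma$ so that its hyperperiod number $k_{r\bmod K}$ lies on $[rH,(r+1)H)$. Let $t_r(u)$ be the slot of step $u$ in this translate.

Put $t_r(u)=-\infty$ for the early jobs that the translate does not contain. These are released before $rH$, and are not exposed at $rH$ or later. The arcs give two facts.

1. If $t_{r-1}(u)\ge rH$, then $t_r(u)\ge rH$. This is clear if $u$ is released at or after $rH$. Otherwise, note that the pending steps of a task are the last ones released, and translate $r$ has at least as many of them.
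2. If $u$ is the last step of a job exposed at $rH$, then $t_{r-1}(u)\le t_r(u)$.

Let $r(u)$ be the least $r$ with $t_r(u)<(r+1)H$. It exists, because the inequality holds for large $r$ and fails when $(r+1)H$ is at most the release time of $u$. Define $\pi(u)=t_{r(u)}(u)$. By minimality and fact 1,
$$r(u)H\le\pi(u)<(r(u)+1)H.$$
So on $[rH,(r+1)H)$ the schedule $\pi$ performs a subset of what translate $r$ performs, in the same slots. It thus respects the windows and the number of processors.

Every other requirement has the form $t(v)\ge t(u)+1+\delta$, with $\delta=0$ for consecutive steps of a task. Let $r=r(v)$. Translate $r$ meets the requirement, so $r(u)\le r$. If $r(u)=r$ or $\delta=0$, then $\pi$ meets it too.

Otherwise $r(u)<r$, and $u$ ends a source job with some absolute deadline $d$. If $d+\delta\le rH$, then $\pi(u)+1+\delta\le rH\le\pi(v)$. If not, the job is exposed at each of $(r(u)+1)H,\dots,rH$, and fact 2 gives
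$$\pi(u)\le t_r(u)\le\pi(v)-1-\delta.$$

Hence $\pi$ is feasible, and by construction it is invariant under translation by $KH$. Finally, delete the jobs of negative index. Their deadlines are at most $\max_i b_i$. ∎

**Theorem 3.** Let a system with self-suspensions and precedences, but no exclusions, be feasible on $m\ge1$ processors. Then it has a feasible schedule that is cyclic from time $\max_i b_i$, with a cycle of at most $W(\beta,s)$ hyperperiods. If all precedences are plain, this is at most $W(b)$.

*Proof.* We always have $k\to k+1$, and some boundary vector occurs twice. So the relation has a directed cycle. Take a shortest one, $k_0,\dots,k_{K-1}$, with indices modulo $K$.

If $V_{k_a}\le V_{k_c}$ with $a\ne c$, then $k_{a-1}\to k_c$. This closes the shorter cycle $k_c,k_{c+1},\dots,k_{a-1}$. Hence the $K$ vectors form an antichain, and $K\le W(\beta,s)$. Now apply Lemma 3. With plain precedences no job is exposed. ∎

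To match this bound, we pass integers from one frame to a later one.

**Definition 4 (Port).** A *port of range* $c\ge1$ consists of variables $z_0,\dots,z_c$, of which $\Phi$ makes exactly one true. The index of that variable is the *value* of the port. The variables are displayed consecutively, with $c$ copies of $\bot$ on each side. The *position* of the port is the slot of $z_0$.

By Lemma 2(a), an added task that executes in these $3c+1$ slots does so in the slot of the value.

**Lemma 4.** Let $x$ and $y$ be ports of range $c<M$, at positions $\rho<w$. Consider the following additions, of period $T$.

- A *carrier* has plan $(0,\rho,w-c,T-1-c)$ and slack $2c$. Its offset is 0 and its spill is $c$. Here $d=1$.
- A *relay* has plan $(w,T+\rho)$ and slack $c$. Its deadline is constrained and its spill is less than $T$. Here $d=1$.
- A *link* of length $d\ge1$ has a source with plan $(w)$ and a target with plan $(dT+\rho)$, both of slack $c$. They are joined by a precedence with delay $dT+\rho-w-1$. Both reduced spills are 0, and exactly $d$ jobs are exposed, each of slack $c$.

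Each addition forces $y^{(k)}\le x^{(k+d)}$ for all $k$. Conversely, if these inequalities hold, it can be scheduled in the slots of the values. A carrier also uses the margin slots $kT+x^{(k)}$ and $(k+1)T-1+y^{(k)}$.

*Proof.* For a relay or a link, the two execution steps must have lags $y^{(k)}$ and $x^{(k+d)}$. The suspension or the delay says exactly that the first lag is at most the second.

For a carrier, the second execution step lies in slots $\rho,\dots,\rho+2c$ of the frame, and the third in slots $w-c,\dots,w+c$. So $g_2=x^{(k)}$ and $g_3=c+y^{(k)}$. Job $k$ therefore ends no earlier than $(k+1)T+y^{(k)}$, and the lags of job $k+1$ satisfy $y^{(k)}\le g_1\le g_2=x^{(k+1)}$. For the converse, use the lags $(x^{(k)},x^{(k)},c+y^{(k)},c+y^{(k)})$.

The spills and deadlines are read from the plans. In a link, the source job released at $\theta+w-jT$, with $j\ge1$, is exposed if and only if $(d-j)T+\rho+c>0$. This means $j\le d$. ∎

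**Theorem 4.** Let $b_1,\dots,b_n,s_1,\dots,s_q$ be positive integers, and let $m\ge\max(n,1)$. There is a system with equal periods and no exclusions, whose non-zero reduced spills are $b$ and whose exposed jobs have slacks $s$, with the following property. It is feasible on $m$ processors, and the cycle of every feasible schedule is a multiple of $W(b,s)$.

The hyperperiod and the number of tasks are polynomial in $m+\sum b_i+\sum s_j$. If $q=0$, the tasks are independent and the system has spills $b$.

*Proof.* Give each coordinate of the box with sides $(b,s)$ two ports of the corresponding range. Their values form vectors $x$ and $y$. Let $\Phi$ say that $x$ lies in the middle layer and that $y$ is its cyclic lexicographic successor within that layer. This can be checked in polynomial time.

Apply Lemma 2 with $M$ larger than all ranges. Join the two ports by a carrier for each $b_i$, and by a link of length 1 for each $s_j$.

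In a feasible schedule, $y^{(k)}\le x^{(k+1)}$ by Lemma 4. Both vectors have the same sum, so they are equal. Thus $x^{(k)}$ runs cyclically through the middle layer, and $W(b,s)$ divides the cycle. Conversely, this sequence is realized by Lemmas 2(b) and 4, because only the $n\le m$ carriers execute in the margins. ∎

Little is lost on a single processor when the spills are large.

**Corollary 1.** Let $n\ge2$, and let $b=(\Delta,\dots,\Delta)$ with $\Delta\ge n^3$. There is a system of independent self-suspending tasks with spills $b$, feasible on one processor, in which every feasible cycle lasts at least $\big(1-\frac{n^3}{\Delta+1}\big)W(b)$ hyperperiods.

*Proof.* Repeat the construction with $m=1$, keeping only the vectors of the middle layer whose coordinates differ pairwise by at least 2. Around $kT$, carrier $i$ uses the slots $kT-1+x_i^{(k)}$ and $kT+x_i^{(k)}$. The carriers therefore never collide.

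Choose two coordinates and fix the others. The sum of the two is then determined, so at most two completions make them differ by less than 2. Hence at most $n^2(\Delta+1)^{n-2}$ vectors are discarded. On the other hand, $W(b)\ge(\Delta+1)^n/(n\Delta+1)\ge(\Delta+1)^{n-1}/n$. ∎

### 3.5 One delay exceeds the product exponentially

A link of length $N$ holds $N$ values, although it adds only one non-trivial factor to the product. We use it as the tape of a finite automaton.

Let $\mathcal A$ be a nondeterministic automaton over $\{0,1\}^2$, with one initial state. It reads two binary words of equal length in parallel. An *$N$-orbit* is an infinite sequence of accepted pairs $(X_h,Y_h)$ of words of length $N$ such that $Y_h\le X_{h+1}$ letter by letter.

**Lemma 5.** Let $N=2^p$. In time polynomial in $p$ and the size of $\mathcal A$, one can construct a uniprocessor system with harmonic periods, constrained deadlines, self-suspensions and a single precedence, whose delay is less than $H=NT$.

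The system is feasible if and only if an $N$-orbit exists. In every feasible schedule, each hyperperiod $h\ge1$ determines a pair $(X_h,Y_h)$, and these pairs form an $N$-orbit.

For fixed $\mathcal A$, the value $T$ is constant, there are $p+O(1)$ tasks, and $\Pi(b)=O(N)$.

*Proof.* Number the states $0,\dots,c$, with $c\ge1$. Take ports $x,y,\mu$ of range 1 and $u,u',v,v'$ of range $c$, displaying $x,u,u'$ first. The formula $\Phi$ says:

- $u+u'=v+v'=c$;
- if $\mu=0$, the letter $(x,y)$ can lead from state $u$ to state $v$;
- if $\mu=1$, it can lead from $u$ to an accepting state, and $v$ is the initial state.

Apply Lemma 2 with $m=1$ and $M>c$. Add relays from $v$ to $u$ and from $v'$ to $u'$, and a link of length $N$ from $y$ to $x$.

Let $\gamma$ be the position of $\mu$, and add $p+1$ clock tasks of slack 0. For $0\le j<p$, clock $j$ has period $2^{j+1}T$ and plan $((2^j-1)T+\gamma)$. The last clock has period $NT$ and plan $((N-1)T+\gamma+1)$. Exactly one clock executes in each frame $k$. It forces $\mu=1$ if $N$ divides $k+1$, and $\mu=0$ otherwise.

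The relays give $v^{(k)}\le u^{(k+1)}$ and $c-v^{(k)}\le c-u^{(k+1)}$, so $u^{(k+1)}=v^{(k)}$. In each hyperperiod $h\ge1$, the values of $x$ and $y$ therefore spell an accepted pair $(X_h,Y_h)$. The link gives $Y_h\le X_{h+1}$. Conversely, an orbit and accepting paths for its pairs define assignments, which Lemmas 2(b) and 4 realize.

Only three spills are non-zero. Those of the relays are less than $T$, and that of the target of the link is less than $H$. So $\Pi(b)\le T^2H=T^3N$. ∎

We also need a result of Ruskey and Williams [15]. Given a binary word $X$, take its shortest prefix ending in 010 or 011, or the whole word if there is none. Move the last letter of this prefix to the front, and call the resulting word $\mathrm{cool}(X)$. They prove that $\mathrm{cool}$ permutes the words of any given length and weight (number of ones) in a single cycle.

**Theorem 5.** For every $N=2^p\ge2$ there is a feasible uniprocessor system of $p+O(1)$ tasks, with harmonic periods, constrained deadlines, self-suspensions and a single precedence, whose delay is less than $H$. It has $H=O(N)$ and $\Pi(b)=O(N)$, and the cycle of every feasible schedule is a multiple of $\binom{N}{N/2}$.

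*Proof.* Let $\mathcal A$ accept $(X,Y)$ when $Y=\mathrm{cool}(X)$ and $X$ is not of the form $(01)^a0^e$ or $(01)^a1^e$ with $a\ge0$ and $e\ge1$.

A fixed automaton can check this. It remembers the first letter of $Y$, and compares each later letter of $Y$ with the previous letter of $X$ until the prefix ends. It then checks that the last letter of the prefix is the remembered one, and that the remaining letters agree. The condition on $X$ is regular.

Every weight other than $N/2$ has a forbidden word of length $N$, and weight $N/2$ has none. Iterating $\mathrm{cool}$ on weight $N/2$ therefore gives an $N$-orbit.

In any $N$-orbit the weight of $X_h$ never decreases, so it is eventually constant. From then on $X_{h+1}=Y_h=\mathrm{cool}(X_h)$, and every word of that weight occurs. The weight must therefore be $N/2$, and the eventual period of the orbit is exactly $\binom N{N/2}$. Lemma 5 concludes the proof. ∎

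**Theorem 6.** With time parameters written in binary, feasibility of systems with self-suspensions and delayed precedences is EXPSPACE-complete. Hardness holds on one processor, with harmonic periods, constrained deadlines and a single precedence, whose delay is less than $H$.

*Proof.* Let the configuration at time $t$ record:

- the time $t$ itself before $O^{\max}$, and $t\bmod H$ afterwards;
- the number of pending steps of each task;
- which tasks completed a job in each of the last $\delta^{\max}$ slots.

A configuration has exponential size. It determines the legal choices for the next slot and whether a deadline is missed. The system is feasible if and only if a cycle of configurations can be reached and traversed without a miss. Membership follows from Savitch's theorem.

For hardness, fix a deterministic one-tape machine that decides a language in exponential space, and let its halting configurations repeat forever. A *cell* holds a counter bit, a tape symbol and possibly the head state. Encode cells by blocks of $e$ bits containing exactly one 1, where $e$ is a constant power of two.

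Given an input, choose $p$ of polynomial magnitude so that the computation fits in $J=2^p/e$ cells and halts in fewer than $2^J$ moves. Let $\mathcal A$ accept $(X,Y)$ when all the following hold.

- Both words are sequences of blocks, and $Y$ contains no rejecting state.
- The counter of $Y$ is that of $X$ plus one, modulo $2^J$.
- If the counter of $Y$ is zero, its tape is the initial configuration. Otherwise its tape follows from that of $X$ by one move.

These conditions can be checked in one nondeterministic pass, with polynomially many states. All words in an orbit have weight $J$, so $X_{h+1}=Y_h$. The counter eventually reaches zero, and the orbit then follows the entire computation. So no orbit exists if the machine rejects. If it accepts, restarting the computation every $2^J$ moves gives an orbit. Lemma 5 completes the reduction. ∎

## 4 Discussion

**Application of the main results.** Take ten tasks of spill 9. Theorem 1 gives 31 tasks of period 2013, with deadlines at most 2022. Their EDF schedule first repeats after $10^{10}$ hyperperiods, which is exactly the bound of [1].

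For the same spills, exclusions and suspensions can force $8^{10}>10^9$ hyperperiods on every table. With suspensions and plain precedences only, $W(b)=432\,457\,640$ hyperperiods always suffice and are sometimes necessary. In particular, Theorem 3 cannot be extended to exclusions.

**Comparison with existing bounds.** The box has $1+\sum_ib_i$ layers, and an antichain meets each axis-parallel line at most once. Hence
$$\frac{\Pi(b)}{1+\sum_ib_i}\le W(b)\le\frac{\Pi(b)}{1+\max_ib_i}.$$
With suspensions and plain precedences, choosing the schedule thus improves the bound of [1] by a factor between $1+\max_ib_i$ and $1+\sum_ib_i$. With exclusions as well, Theorem 2 shows that the possible factor tends to 1 as $\sum_i1/b_i$ tends to 0. Theorem 1 shows that the one-hyperperiod cycle known for fixed priorities [7] does not survive the addition of one lock.

Theorem 5 does not contradict [1], whose theorem assumes a memoryless scheduler. It shows that this assumption can exclude every feasible schedule, even though the constraints are offset-independent. In our system only the two relays have pending steps at a multiple of $H$, so the remaining work there takes $O(1)$ values. A deterministic scheduler with $B$ further bits of memory therefore has a cycle of $O(2^B)$ hyperperiods. To meet all deadlines it needs $B\ge N-O(\log N)$. For tables, the right bound is that of Theorem 3, which for this system is $O\big(\binom N{N/2}\big)$.

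**Tightness.** The lower bounds concern worst cases, and they rely on auxiliary tasks of spill 0. They do not prevent better bounds for a particular system, such as those of [9]. Theorems 1, 2 and 4 let the number of processors grow with the list of spills, whereas Corollary 1 and the lower bounds of Theorems 5 and 6 use one processor. For the best schedule under exclusions and suspensions, we leave a gap between $\prod_i(b_i-1)$ and $\prod_i(b_i+1)$.

## 5 Conclusion

As a function of the spills, the simulation interval of [1] cannot be lowered for EDF or Deadline Monotonic once tasks share a lock. For offline tables with self-suspensions and plain precedences, the bound on the cycle can be lowered exactly to the size of the largest antichain of backlog vectors. With delayed precedences, the jobs whose delays may still be running have to be counted too, and the shortest table can be doubly exponential in the number of tasks.

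Two questions remain open: the exact worst case on a fixed number of processors, and whether Theorem 2 holds when critical sections must be properly nested.

## References

[1] E. Grolleau, J. Goossens, L. Cucu-Grosjean. On the periodic behavior of real-time schedulers on identical multiprocessor platforms. arXiv:1305.3849, 2013.

[2] J. Goossens, E. Grolleau, L. Cucu-Grosjean. Periodicity of real-time schedules for dependent periodic tasks on identical multiprocessor platforms. *Real-Time Systems* 52(6):808–832, 2016.

[3] J. Y.-T. Leung, M. L. Merrill. A note on preemptive scheduling of periodic, real-time tasks. *Information Processing Letters* 11(3), 1980.

[4] A. Choquet-Geniet, E. Grolleau. Minimal schedulability interval for real-time systems of periodic tasks with offsets. *Theoretical Computer Science* 310, 2004.

[5] J. Goossens, D. Masson. Simulation intervals for uniprocessor real-time schedulers with preemption delay. *RTNS*, 36–45, 2022.

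[6] F. Ridouard, P. Richard, F. Cottet. Negative results for scheduling independent hard real-time tasks with self-suspensions. *RTSS*, 2004.

[7] L. Cucu, J. Goossens. Feasibility intervals for multiprocessor fixed-priority scheduling of arbitrary deadline periodic systems. *DATE*, 1635–1640, 2007.

[8] J. Goossens, P. Meumeu Yomsi. Exact schedulability test for global-EDF scheduling of periodic hard real-time tasks on identical multiprocessors. arXiv:1012.5929, 2010.

[9] J. Lagha, J.-L. Béchennec, S. Faucou, O.-H. Roux. Toward an exact simulation interval for multiprocessor real-time systems validation. hal-03006791, 2020.

[10] G. Geeraerts, J. Goossens, M. Lindström. Multiprocessor schedulability of arbitrary-deadline sporadic tasks: complexity and antichain algorithm. *Real-Time Systems*, 2013.

[11] J. B. Orlin. The complexity of dynamic/periodic languages and optimization problems. MIT Sloan Working Paper 1679-85, 1985.

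[12] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

[13] M. V. Marathe, H. B. Hunt III, D. J. Rosenkrantz, R. E. Stearns. Theory of periodically specified problems: complexity and approximability. *IEEE Conference on Computational Complexity*, 1998.

[14] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde* 23:191–193, 1951.

[15] F. Ruskey, A. Williams. The coolest way to generate combinations. *Discrete Mathematics* 309(17):5305–5320, 2009.
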